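# Smoothed analysis of exact trembling-hand equilibrium refinements in games

Claude

*Autonomous unpublished manuscript*

## Abstract

Trembling-hand refinements are limits of equilibria of games in which players make mistakes with probability $\epsilon$. Exact algorithms replace the limit by one sufficiently small $\epsilon$. Known guarantees require it to be exponentially small in the size of the game, yet moderate values suffice in experiments. In this paper, we bound how small $\epsilon$ must be in zero-sum extensive-form games whose leaf payoffs carry Gaussian noise of magnitude $\sigma$. On every game tree with $N$ nodes and depth $d$, halving $\epsilon$ only $O(d\log(\kappa N/\sigma))$ times suffices with high probability, where $\kappa$ measures the range of the probabilities in the solution itself. We bound $\kappa$ in terms of the information structure, obtaining inverse-polynomial trembles for poker with a fixed betting tree and an arbitrarily large deck. The dependence on $\kappa$ and on $d$ is necessary. The equilibrium found is both extensive-form perfect and quasi-perfect, and it can be recovered exactly from an approximate solution of the perturbed game.

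## 1 Introduction

A *Nash equilibrium* of a zero-sum game secures the value of the game, but it may play badly once somebody has erred. Selten [1975] addressed this by requiring every action to be played with some small probability, called a *tremble*, and letting the trembles vanish. The limits are the *extensive-form perfect equilibria (EFPEs)*. If players anticipate only the future mistakes of their opponents, one obtains *quasi-perfect equilibria (QPEs)* [van Damme, 1984]. Some games have no equilibrium that is both.

Farina, Gatti and Sandholm [2018] gave the first practical exact algorithm for these concepts. It solves the linear program (LP) of the game with tremble $\epsilon$, tests whether the optimal basis is *stable* (optimal for all smaller trembles), and halves $\epsilon$ if it is not. Its success rests on an unexplained phenomenon. For an EFPE of Leduc poker with nine ranks, theory prescribes $\epsilon\approx10^{-33807}$, whereas the algorithm stops at $\epsilon=1/81920$. We ask how small a tremble really has to be.

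### 1.1 Prior state of the art

The thresholds of Miltersen and Sørensen [2010], Farina and Gatti [2017] and Farina *et al.* [2018] come from determinant bounds. The number of halvings they allow is at least linear in the size of the LP. Ganzfried [2026] recently obtained a threshold of polynomial encoding length for proper equilibria.

Regret minimization can approximately solve the game with a fixed tremble [Farina *et al.*, 2017]. As Farina *et al.* [2018] point out, this carries no guarantee of being near an actual refinement. Bernasconi *et al.* [2022] approach an EFPE by tracking a sequence of regularized games with vanishing trembles.

Smoothed analysis has explained similar gaps for linear programming [Spielman and Teng, 2003; Dunagan *et al.*, 2003] and for matrix games [Anagnostides and Sandholm, 2024]. Those results perturb every entry of a matrix. In an extensive-form game, payoff noise leaves the flow constraints and the zeros of the payoff matrix untouched. Dunagan *et al.* [2003] show that the usual condition number is not polynomially bounded under such zero-preserving noise.

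Qualitatively, the main refinements coincide for generic payoffs [Kreps and Wilson, 1982; Blume and Zame, 1994; Pimienta and Shen, 2014]. These theorems give no rates. They also concern general-sum payoffs, among which zero-sum payoffs have measure zero.

### 1.2 Our contributions

We analyze the EFPE version of the algorithm on an arbitrary game tree, with noise only at the leaves.

There is a natural obstacle to a large tremble: it may swamp a rare event that the players intend. Our main result, Theorem 6, shows that this is the only obstacle, up to polynomial factors and an exponent proportional to the depth. Theorem 9 shows that very rare intended events require a long triangular pattern in the information structure. Theorem 17 shows that both rare events and depth can force exponentially small trembles.

Two consequences follow. Almost surely, one run of the algorithm yields an equilibrium that is both an EFPE and a QPE. Furthermore, an approximate solution of the perturbed game determines that equilibrium exactly.

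The main tool is a change of variables on payoffs, built from proper scoring rules. It shows that on every tree the equilibrium is well conditioned once actions are weighted by how often they are played.

## 2 Extensive-form games and perturbed equilibria

We consider two-player zero-sum games with perfect recall. The tree has $N\ge3$ nodes, and each play contains at most $d\geq 1$ moves by the players. Chance probabilities are positive, and $p$ is the smallest product of chance probabilities along a play. Each information set has at least two actions, and actions at different information sets are regarded as different. The vector $\mathbf u$ lists Player 1's payoffs at the leaves. Norms are sup norms unless indicated, and $O(\cdot)$ hides absolute constants.

For a fully mixed behavioral profile $\pi$, let $P(z)$, $P(I)$ and $P(a)$ be the probabilities that play reaches leaf $z$, reaches information set $I$, and uses action $a$. Let $Q(a)=\mathbb E_\pi[\mathbf u\mid a]$. The *regret* $\rho(a)\ge0$ is the amount by which $Q(a)$ is worse, for the player who moves, than the best value at the same information set.

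For $0<\epsilon\le1/(2N)$, the *perturbed game* $\Gamma(\mathbf u,\epsilon)$ requires $\pi(a)\ge\epsilon$ for all $a$. An action is *free* if $\pi(a)>\epsilon$ and *forced* otherwise. By the one-deviation principle, $\pi$ is an equilibrium exactly when all free actions have zero regret. In sequence form, the equilibria are the optimal primal-dual pairs of an LP [Farina and Gatti, 2017], so they form a convex set.

Fix an equilibrium $\pi$. The *lead* action at an information set is the most likely one, with ties broken in a fixed order. It has probability at least $1/N$ and is therefore free. Write $\hat a$ for the lead action at the information set of $a$, and put $F_a=Q(a)-Q(\hat a)$.

Let $S$ be the set of free actions that are not lead actions. The coordinates $\xi_a=\ln\pi(a)$, $a\in S$, parameterize the profiles with the same forced actions. Let $\mathbf H$ be the Hessian of the expected payoff in these coordinates, and normalize it as
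$$\hat H_{ab}=\frac{H_{ab}}{\sqrt{P(a)P(b)}}.$$

**Definition 1** (Margin). *The* margin *$m(\pi)$ is the minimum of $1$, the singular values of $\hat{\mathbf H}$, the regrets of the forced actions, and the numbers $\pi(a)/\epsilon-1$ for free actions $a$. The equilibrium is* regular *if $m(\pi)>0$.*

The next lemma follows the genericity argument of Kreps and Wilson [1982]. All proofs are in the appendices.

**Lemma 2.** *A regular equilibrium is the only equilibrium of $\Gamma(\mathbf u,\epsilon)$. For each $\epsilon$, the set $U$ of payoff vectors that have a regular equilibrium is open and has full measure. On $U$, the equilibrium $\pi(\mathbf u)$ is smooth and its set of free actions is locally constant.*

## 3 Negligible trembles in smoothed games

We adapt the term *negligible* from Farina and Gatti [2017].

**Definition 3** (Negligible tremble). *A tremble $\epsilon$ is* negligible *if $\Gamma(\mathbf u,\epsilon')$ has a regular equilibrium for every $0<\epsilon'\le\epsilon$, always with the same free actions.*

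**Observation 4.** *If $\epsilon$ is negligible, the optimal basis of the LP for $\Gamma(\mathbf u,\epsilon)$ is stable, under the usual convention that sign-unrestricted variables are basic. Hence the halving algorithm stops after at most $\log_2(1/\epsilon)+O(1)$ LP calls.*

From now on $\mathbf u=\bar{\mathbf u}+\sigma\mathbf g$, where $\|\bar{\mathbf u}\|\le1$ is arbitrary, $0<\sigma\le1$, and $\mathbf g$ has independent standard Gaussian entries.

A stable basis always exists [Farina *et al.*, 2018, Theorem 7]. This remains true for real payoffs, because there are finitely many bases and their optimality conditions are rational in $\epsilon$. A stable basis gives equilibria $\pi_\epsilon$ that are rational functions of $\epsilon$ for small $\epsilon$. By Lemma 2, applied at the values $\epsilon=2^{-j}$, this family is almost surely unique. Its limit $\pi_0$ is the EFPE that the algorithm returns.

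**Definition 5** (Spread). *Write the probability of leaf $z$ under $\pi_\epsilon$ as $c_z\epsilon^{k_z}(1+O(\epsilon))$, with $c_z>0$ and $k_z\in\{0,\dots,d\}$. The* spread *is $\kappa=\max_z\max\{c_z,1/c_z\}$.*

The exponent $k_z$ counts the mistakes on the way to $z$. Once $\epsilon<1/\kappa^2$, the leading terms rank plays with more mistakes below plays with fewer. The spread involves only magnitudes of probabilities, and says nothing directly about determinants or near-ties between payoffs.

**Theorem 6.** *There is an absolute constant $C$ such that, for every game tree, every $\bar{\mathbf u}$ and every $\delta\in(0,1)$, with probability at least $1-\delta$ every tremble*
$$\epsilon\le\left(\frac{\sigma\delta}{\kappa N}\right)^{Cd}$$
*is negligible. The halving algorithm then makes $O(d\log(\kappa N/(\sigma\delta)))$ LP calls. Almost surely, its output $\pi_0$ is both an EFPE and a QPE.*

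The *gap* of a profile in $\Gamma(\mathbf u,\epsilon)$ is the sum of the amounts the two players can gain by deviating within that game.

**Corollary 7.** *With the same probability and for the same trembles, every profile $\pi'$ with gap at most $\epsilon^{d+7}$ determines the stable basis: an action $a$ is free exactly when $\pi'(a)>\epsilon+\epsilon^2$.*

We now bound the spread using the tree alone. A player's sequence *occurs* at an information set of the opponent if it is that player's sequence at some node of the set.

**Definition 8** (Ladder). *A* ladder *of length $n$ consists of sequences $q_1,\dots,q_n$ of one player and information sets $J_1,\dots,J_n$ of the other, such that $q_i$ occurs at $J_i$ but at no $J_j$ with $j>i$. Let $\ell$ be the greatest length of a ladder.*

**Theorem 9.** *With probability at least $1-\delta$, we have $\ln\kappa=O(d\ell\ln(N/(p\sigma\delta)))$, and the halving algorithm makes $O(d^2\ell\ln(N/(p\sigma\delta)))$ LP calls.*

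**Corollary 10.** *Fix a public betting tree and a hand size. Suppose that both hands are dealt uniformly from a deck of any size before the betting, with no later chance moves. Then, with probability at least $1-\delta$, every $\epsilon\le(\sigma\delta/N)^{c}$ is negligible, where $c$ depends only on the betting tree and the hand size.*

This class includes Kuhn poker with any number of cards and river endgames with uniform ranges and a fixed betting abstraction. By Corollary 7, the LP solver can there be replaced by any method that reaches gap $\eta$ in time polynomial in $N$, $\|\mathbf u\|$ and $1/\eta$, such as regret minimization. The stability test of Farina *et al.* [2018] verifies the candidate basis. With high probability, an exact refinement is then found in time polynomial in $N/\sigma$.

## 4 Margins from proper scoring rules

Call a profile *$K$-separated* if no action has probability in the interval $(K\epsilon,1/K)$. The next bound holds on every tree and does not depend on $\epsilon$.

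**Theorem 11.** *Let $0<\epsilon\le1/(2N)$ and $K\ge3$. With probability at least $1-\delta$, the equilibrium of $\Gamma(\mathbf u,\epsilon)$ either is not $K$-separated or has margin at least $(\sigma\delta/(N\ln K))^{O(1)}$.*

The idea is to move each payoff vector slightly, by an injective map that greatly expands volume wherever the equilibrium is badly conditioned. There is only so much room for the images, so such payoff vectors must be rare.

Let $\psi$ be smooth on $[\epsilon,1]$ with $\psi''>0$. Give action $a$ at information set $I$ the score
$$G_a(\pi)=\psi'(\pi(a))+\sum_{c\text{ at }I}\big(\psi(\pi(c))-\pi(c)\psi'(\pi(c))\big).$$
This is a strictly proper scoring rule [Savage, 1971]. Let the vector $\mathbf G(\pi)$ assign to each leaf the sum of the scores of Player 1's actions on its path, minus the sum for Player 2. Define
$$\Phi(\mathbf u)=\mathbf u+\mathbf G(\pi(\mathbf u)),\qquad\mathbf u\in U.$$

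Adding a function of the equilibrium to the payoffs is the device behind the structure theorem of Kohlberg and Mertens [1986]. With logarithmic scores, $\mathbf G$ is, up to sign, the reward transformation of Perolat *et al.* [2021]. Its expectation is a bidilated regularizer in the sense of Liu *et al.* [2024]. Here we use it to measure sets of games.

**Lemma 12.** *The map $\Phi$ is injective on $U$.*

**Lemma 13.** *For every $\mathbf u\in U$ there is a skew-symmetric matrix $\mathbf T$, with the same singular values as $\hat{\mathbf H}$, such that*
$$|\det D\Phi(\mathbf u)|\ge\frac{\det(\operatorname{diag}(\mathbf w)+\mathbf T)}{\det\mathbf T}$$
*whenever $0<w_a\le\pi(a)\psi''(\pi(a))$ for all $a\in S$.*

A small singular value makes this ratio large. So does a free action just above its lower bound, provided $\psi''$ has a spike there. Letting $\epsilon\downarrow0$ in Theorem 11 gives the following.

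**Lemma 14.** *The limit $m_0=\lim_{\epsilon\downarrow0}m(\pi_\epsilon)$ exists. With probability at least $1-\delta$,*
$$m_0\ge\left(\frac{\sigma\delta}{N\ln(N\kappa)}\right)^{O(1)}\quad\text{and}\quad\|\mathbf u\|\le(N/\delta)^{O(1)}.$$

## 5 From margins to negligible trembles

The remaining steps are deterministic.

### 5.1 Continuing the limit solution

Group the actions by the number of mistakes needed for them to be played. In the limit, incentives in one group do not depend on behavior in rarer groups. The linearized equilibrium conditions are therefore block triangular, with at most $d+1$ blocks, and the margin controls each diagonal block.

**Lemma 15.** *Suppose $m_0>0$, and let $M=N\kappa(1+\|\mathbf u\|)/m_0$. For an absolute constant $C'$, every $\epsilon\le M^{-C'd}$ is negligible and satisfies the conclusion of Corollary 7. Moreover, $\pi_0$ is a QPE.*

Lemmas 14 and 15 together give Theorem 6 and Corollary 7.

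### 5.2 Where rare events come from

Suppose a set of unlikely sequences could be scaled together without noticeably changing any belief of the opponent. That direction would be nearly in the kernel of $\hat{\mathbf H}$. A positive margin therefore ties every sequence to the empty sequence through a chain of comparisons.

**Lemma 16.** *Let $\pi$ be an equilibrium with margin $m>0$, and put $\beta=m^2/(17N^4(1+\|\mathbf u\|)^2)$. The graph on the sequences of either player with the following edges is connected.*

- *Join $q$ to $qa$ if $a$ is forced or $\pi(a)\ge\beta$.*
- *Join the sequences at two nodes of an opponent's information set if both nodes have conditional probability at least $\beta$ in that set.*

Long chains in this graph require long ladders, which yields Theorem 9.

## 6 Lower bounds

**Noise is necessary.** Let Player 1 choose between payoff $0$ and passing to Player 2, who chooses between payoffs $-\Delta$ and $1$. Here $N=5$ and $\kappa=1$. Player 1's free action changes at $\epsilon=\Delta/(1+\Delta)$, which can be arbitrarily small.

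**Spread and depth are necessary.** Each can force exponentially small trembles in the presence of noise. Appendix B describes the games.

**Theorem 17.** *There are two families of smoothed games with the following properties, each holding with probability $1-o(1)$ as $n\to\infty$.*

*(a) $d=2$, $N=O(n)$, $p=1/(2n)$, $\sigma=1/\ln n$ and $\ln\kappa=O(n)$, but no $\epsilon\ge2^{-n}$ is negligible.*

*(b) $d=n+2$, $N=O(n^2)$, $\sigma=n^{-2}$ and $\kappa=O(n)$, but no $\epsilon>3(3/4)^n$ is negligible.*

Measured by $\log(1/\epsilon)$, Theorem 6 is tight up to a constant factor on family (a) and up to a logarithmic factor on family (b). Theorem 9 is tight up to a logarithmic factor on family (a).

## 7 Conclusions

In smoothed zero-sum games, the size of a negligible tremble is governed by the depth and by the rarest events in the solution. When the depth is bounded and the spread is polynomial, logarithmically many halvings suffice, and approximate methods yield exact refinements.

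Our analysis concerns the EFPE formulation with uniform trembles, although its output is also a QPE. It does not cover the separate QPE formulation, and it proves nothing about a particular noise-free benchmark. We have not optimized the constants in the exponents.

# A Proofs

## A.1 Regular equilibria

Let $\mathbf 1_a$ and $\mathbf 1_I$ be the indicators of the leaves whose path uses $a$ or meets $I$. For $a\in S$, the derivative of $\ln P(z)$ with respect to $\xi_a$ is
$$\mathbf s_a=\mathbf 1_a-\frac{\pi(a)}{\pi(\hat a)}\mathbf 1_{\hat a}.$$
It satisfies $\|\mathbf s_a\|\le1$ and $\mathbb E_\pi|\mathbf s_a|=2P(a)$. The derivative of the expected payoff is $\mathbb E_\pi[\mathbf u\mathbf s_a]=P(a)F_a$. At an equilibrium $F_a=0$, so
$$H_{ab}=P(a)\,\partial F_a/\partial\xi_b.\tag{1}$$

A player's payoff does not change when that player shifts probability among zero-regret actions. Hence $H_{ab}=0$ when $a$ and $b$ belong to the same player. Otherwise $H_{ab}=\mathbb E_\pi[\mathbf u\mathbf s_a\mathbf s_b]$. In both cases,
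$$|H_{ab}|\le2\|\mathbf u\|\min\{P(a),P(b)\}.\tag{2}$$

**Lemma 18.** *Fix a fully mixed $\pi$. For an action $b$ at $I$, let $\mathbf e_b=\mathbf 1_b-\pi(b)\mathbf 1_I$. Adding $t\mathbf e_b$ to $\mathbf u$ raises $Q(b)$ by $t$ relative to the other actions at $I$. All other differences between values at a common information set are unchanged.*

*Proof.* For $a$ at $I$, we have $\mathbb E_\pi[\mathbf e_b\mid a]=[a=b]-\pi(b)$. Now let $a$ be at $I'\ne I$. Split $\mathbf e_a$ and $\mathbf e_b$ into one term for each node of their information sets. The product of two such terms vanishes unless one node precedes the other. In that case, conditionally on reaching the later node, the earlier term is constant and the later term has mean zero. Thus
$$0=\mathbb E_\pi[\mathbf e_a\mathbf e_b]=P(a)\big(\mathbb E_\pi[\mathbf e_b\mid a]-\mathbb E_\pi[\mathbf e_b\mid I']\big),$$
so all values at $I'$ shift equally. $\square$

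*Proof of Lemma 2.* Any equilibrium near a regular one has the same free actions and solves $F_S=0$, where $F_S=(F_a)_{a\in S}$. By (1), this system has a nonsingular Jacobian. A regular equilibrium is therefore isolated, and by convexity it is unique. The implicit function theorem gives openness, smoothness and local constancy. Note that nonsingularity of $\mathbf H$ does not depend on which free actions serve as leads.

Now fix one of the finitely many choices of free and lead actions. By Lemma 18, the map $(\xi,\mathbf u)\mapsto F_S$ is a submersion, and so is $F_{S\cup\{b\}}$ for each forced $b$. By the transversality theorem, for almost every $\mathbf u$, zero is a regular value of these maps as functions of $\xi$. So $F_S$ has a nonsingular Jacobian at its zeros, and $F_{S\cup\{b\}}$, which has more components than variables, has no zeros. Hence every equilibrium is regular. $\square$

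*Proof of Observation 4.* The LP [Farina *et al.*, 2018, Figure 1(b)] has a nonnegative variable for each sequence of Player 1, namely its excess over the lower bound. It has a slack for each sequence of Player 2, and an unrestricted variable for the root and for each information set of Player 2. It has an equation for each sequence of Player 2, for each information set of Player 1, and for the root.

At a regular equilibrium, the positive sign-restricted variables are those of Player 1's empty sequence and free actions, and the slacks of Player 2's forced actions. These slacks are positive multiples of the regrets. Since $\mathbf H$ is nonsingular and its two diagonal blocks vanish, the players own equally many actions in $S$. Hence the listed variables and the unrestricted ones are together exactly as many as the equations. They form the only optimal basis, which thus depends only on the set of free actions. $\square$

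## A.2 Margins

For any two profiles, with sign $+$ for Player 1 and $-$ for Player 2,
$$\mathbb E_\pi[\mathbf G(\pi')]=\sum_I\pm P_\pi(I)\sum_{c\text{ at }I}\Big(\psi(\pi'(c))+\psi'(\pi'(c))\,(\pi(c)-\pi'(c))\Big).\tag{3}$$
By strict convexity, the inner sum is maximized over $\pi'$ exactly when $\pi'$ agrees with $\pi$ at $I$.

*Proof of Lemma 12.* Suppose $\Phi(\mathbf u)=\Phi(\mathbf u')$. Let $\pi=(x,y)$ and $\pi'=(x',y')$ be the two equilibria, and put $\boldsymbol\Delta=\mathbf u-\mathbf u'=\mathbf G(\pi')-\mathbf G(\pi)$. The saddle-point inequalities give $\mathbb E_{x,y'}\mathbf u\ge\mathbb E_{x',y}\mathbf u$ and $\mathbb E_{x',y}\mathbf u'\ge\mathbb E_{x,y'}\mathbf u'$. Adding them,
$$\mathbb E_{x,y'}\boldsymbol\Delta\ge\mathbb E_{x',y}\boldsymbol\Delta.$$

By (3), each information set contributes a nonpositive amount to the left side and a nonnegative amount to the right side. Every information set is reached, so these amounts are nonzero wherever $\pi$ and $\pi'$ differ. Hence $\pi=\pi'$ and $\mathbf u=\mathbf u'$. $\square$

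*Proof of Lemma 13.* Let $\mathbf D$ be the derivative of the vector $(P(z))_z$ with respect to $\xi$. The equilibrium satisfies $\mathbf D^\top\mathbf u=\mathbf 0$, so $\partial\xi/\partial\mathbf u=-\mathbf H^{-1}\mathbf D^\top$. By Sylvester's determinant identity,
$$\det D\Phi=\det\big(\mathbf I-\mathbf H^{-1}\mathbf D^\top\,\partial\mathbf G/\partial\xi\big).$$

The matrix $\mathbf D^\top\partial\mathbf G/\partial\xi$ is the mixed second derivative of (3) at $\pi'=\pi$. The derivative of the inner sum in $\pi'(c)$ is $\psi''(\pi'(c))(\pi(c)-\pi'(c))$. This vanishes at $\pi'=\pi$, so derivatives of $P_\pi(I)$ do not contribute. The matrix therefore equals $\boldsymbol\Sigma\mathbf W$. Here $\boldsymbol\Sigma$ is the diagonal matrix of the players' signs, and $\mathbf W$ has one block for each information set:
$$W_{ab}=P(I)\,\pi(a)\pi(b)\big([a=b]\,\psi''(\pi(a))+\psi''(\pi(\hat a))\big).$$

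Normalize $\mathbf W$ in the same way as $\mathbf H$, so that $\hat{\mathbf W}\succeq\operatorname{diag}(\mathbf w)$. The matrix $\mathbf T=-\boldsymbol\Sigma\hat{\mathbf H}$ is skew-symmetric because the same-player blocks of $\mathbf H$ vanish. We obtain
$$|\det D\Phi|=\det(\hat{\mathbf W}+\mathbf T)/\det\mathbf T.$$

Finally, $\det(\mathbf X+\mathbf T)$ is monotone in $\mathbf X\succ0$. Indeed, its logarithmic derivative in a direction $\mathbf Y\succeq0$ is $\operatorname{tr}((\mathbf X+\mathbf T)^{-1}\mathbf Y)$, and $(\mathbf X+\mathbf T)^{-1}$ has positive definite symmetric part. $\square$

*Proof of Theorem 11.* Put
$$R=\sqrt{4N/\delta},\qquad\tau=\frac{\sigma}{4N^2R\ln K},\qquad\gamma=\frac{\delta\tau^2}{2000N^2R^2}.$$
We bound the probability that the equilibrium is $K$-separated and has margin below $\gamma$. By Lemma 2 we may assume $\mathbf u\in U$. By Markov's inequality, the event $\mathcal E=\{\|\mathbf g\|_2\le R\}$ fails with probability at most $\delta/4$. On $\mathcal E$ we have $\|\mathbf u\|\le2R$, so $\|\mathbf T\|_2\le4NR$ by (2).

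*Regrets.* Fix $b$ at $I$, and consider a line in payoff space with direction $\mathbf e=\mathbf 1_b-\epsilon\mathbf 1_I$. Take two points of $U$ on the line at which $b$ is forced. By Lemma 18, the equilibrium at the point where $b$ is more attractive is also an equilibrium at the other point. By uniqueness the two equilibria agree, so the regrets of $b$ differ by the difference of the line parameters.

Hence the points of the line at which $b$ is forced with regret below $\gamma$ lie in a segment of Euclidean length $\gamma\|\mathbf e\|_2\le\gamma\sqrt N$. The conditional Gaussian density on the line is at most $1/\sigma$. Summing over $b$ gives probability at most $\gamma N^{3/2}/\sigma\le\delta/4$.

*Choice of scoring rule.* Let $\psi(\epsilon)=\psi'(\epsilon)=0$ and
$$\psi''(t)=\tau\left(\frac{K\epsilon}{t(t+K\epsilon)}+\frac1{t+1/K}+\frac{\gamma\epsilon}{(t-\epsilon+\gamma\epsilon)^2}\right).$$
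Integrating gives $0\le\psi'\le\tau(2\ln(1+K)+1)\le4\tau\ln K$. Since $0\le\psi(t)\le t\psi'(t)$, every score has absolute value at most $4\tau\ln K$. Thus $\|\mathbf G\|_2\le\sigma/R$.

Let $\varphi$ be the density of $\mathbf u$. On $\mathcal E$,
$$\varphi(\Phi(\mathbf u))\ge e^{-1-1/(2R^2)}\varphi(\mathbf u)\ge\varphi(\mathbf u)/3.$$
Lemma 12 and the change-of-variables formula now give
$$\mathbb E\big[\,|\det D\Phi|\,\mathbf 1_{\mathcal E}\big]\le3\int_{\Phi(U)}\varphi\le3.\tag{4}$$

*Singular values.* Suppose that $\mathcal E$ holds and the equilibrium is $K$-separated. The first two terms of $\psi''$ give $\pi(a)\psi''(\pi(a))\ge w:=\tau/2$ for all $a$. The singular values $s_j$ of $\mathbf T$ come in equal pairs, and
$$\frac{\det(w\mathbf I+\mathbf T)}{\det\mathbf T}=\prod_j\left(1+\frac{w^2}{s_j^2}\right)^{1/2}\ge1.$$
If some $s_j<\gamma$, Lemma 13 gives $|\det D\Phi|\ge\tau^2/(4\gamma^2)$.

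*Free actions.* Suppose instead that a free action $a$ has $\pi(a)<(1+\gamma)\epsilon$. Lead actions have probability at least $2\epsilon$, so $a\in S$. The third term of $\psi''$ lets us increase $w_a$ by $\tau/(4\gamma)$. This multiplies the determinant by
$$1+\frac{\tau}{4\gamma}\big[(w\mathbf I+\mathbf T)^{-1}\big]_{aa}\ge\frac{\tau}{4\gamma}\cdot\frac{w}{w^2+\|\mathbf T\|_2^2}\ge\frac{\tau^2}{136\gamma N^2R^2}.$$
Here we used that the symmetric part of $(w\mathbf I+\mathbf T)^{-1}$ is $w(w^2\mathbf I+\mathbf T^\top\mathbf T)^{-1}$.

In both cases $|\det D\Phi|\ge\tau^2/(136\gamma N^2R^2)\ge12/\delta$. By (4), the two cases together have probability at most $\delta/4$. The total failure probability is below $\delta$. $\square$

*Proof of Lemma 14.* For small $\epsilon$, the free and lead actions of $\pi_\epsilon$ are constant. The regrets and the entries of $\hat{\mathbf H}$ are bounded semialgebraic functions of $\epsilon$, so they converge. Each ratio $\pi_\epsilon(a)/\epsilon$ converges in $[1,\infty]$. Hence $m_0$ exists.

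The probability of any nonempty set of leaves has leading coefficient in $[1/\kappa,N\kappa]$. Since $\epsilon\le\pi_\epsilon(a)=P(a)/P(I)\le1$, we can write
$$\pi_\epsilon(a)=\theta_a\epsilon^{o_a}(1+O(\epsilon)),\qquad o_a\in\{0,1\},\quad\frac1{N\kappa^2}\le\theta_a\le N\kappa^2.\tag{5}$$
So $\pi_\epsilon$ is $K$-separated for all small $\epsilon$ whenever $K>N\kappa^2$.

For $i\ge1$, apply Theorem 11 with $K_i=\exp(2^i)$, failure probability $\delta/2^{i+1}$, and $\epsilon=2^{-j}$. By Fatou's lemma, its conclusion fails for all large $j$ with probability at most $\delta/2^{i+1}$. Thus, with probability at least $1-\delta/2$, for every $i$ the conclusion holds for infinitely many $j$.

Take the least $i$ with $K_i>N\kappa^2$. Then $2^i\le2\ln(N\kappa^2)$, which gives the bound on $m_0$. Markov's inequality bounds $\|\mathbf u\|$ with failure probability $\delta/2$. $\square$

## A.3 Continuation

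*Proof of Lemma 15.* Keep the free and lead actions that $\pi_\epsilon$ has for small $\epsilon$. Using (5), parameterize profiles by $\pi(a)=t_a\epsilon^{o_a}$ for non-lead actions. Each lead action receives the remaining probability, which we also denote by $t_{\hat a}$. Call this profile $\pi(\mathbf t,\epsilon)$. The *base point* is $(\mathbf t,\epsilon)=(\boldsymbol\theta,0)$, where $\theta_b=1$ for forced $b$.

*Smoothness.* We have $P(z)=c_z(\mathbf t,\epsilon)\epsilon^{k_z}$, where $c_z(\mathbf t,\epsilon)=c_z\prod t_a/\theta_a$ and the product is over the actions on the path to $z$. Let $k_a$ be the least $k_z$ over leaves whose path uses $a$. Summing over these leaves,
$$Q(a)=\frac{\sum_z c_z(\mathbf t,\epsilon)\,\epsilon^{k_z-k_a}\,u_z}{\sum_z c_z(\mathbf t,\epsilon)\,\epsilon^{k_z-k_a}}.$$

On a complex polydisc of radius $M^{-O(1)}$ around the base point, (5) gives $|t_a/\theta_a-1|\le1/(10N)$ for all actions. Hence $|c_z(\mathbf t,\epsilon)/c_z-1|\le1/4$, and the denominator has real part at least $3/(4\kappa)-2N\kappa|\epsilon|\ge1/(2\kappa)$. So each $F_a$ is holomorphic and bounded by $M^{O(1)}$ there. By Cauchy's estimates, $F$ and its derivative are $L$-Lipschitz on a ball of radius $1/L$ inside the polydisc, for some $L=M^{O(1)}$. By continuity, $F_S=0$ at the base point.

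*Jacobian.* Let $\mathbf J=\partial F_S/\partial\mathbf t_S$ at the base point. By (1),
$$J_{ab}\theta_b=\lim_{\epsilon\downarrow0}H_{ab}/P(a).$$
By (2), this is zero when $k_b>k_a$. Thus $\mathbf J$ is block triangular, with at most $d+1$ blocks indexed by $k_a$.

Again by (2), $\hat H_{ab}\to0$ when $k_a\ne k_b$. When $k_a=k_b$, we have $\hat H_{ab}\to\sqrt{c_a/c_b}\,J_{ab}\theta_b$, where $c_a\in[1/\kappa,N\kappa]$ is the leading coefficient of $P(a)$. The limit of $\hat{\mathbf H}$ is thus block diagonal, and its singular values are at least $m_0$. Therefore each diagonal block of $\mathbf J$ has an inverse of norm $M^{O(1)}$. Block substitution gives $\|\mathbf J^{-1}\|\le M^{O(d)}$.

*Negligibility.* Put $\Lambda=\max\{10,L,M^2,\|\mathbf J^{-1}\|\}\le M^{O(d)}$. Let $\mathcal B$ be the real ball of radius $1/(4\Lambda^2)$ around the base point, and fix $0<\epsilon\le\Lambda^{-6}$.

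At the base point, forced actions are worse than lead actions by at least $m_0$. Free actions with $o_a=1$ have $\theta_a\ge1+m_0$, and actions with $o_a=0$ have $\theta_a\ge1/\Lambda$. Hence, at all points of $\mathcal B$ with this $\epsilon$,
$$\rho(b)\ge m_0/2\ge\epsilon\ \text{ for forced }b,\qquad\pi(a)\ge\epsilon+2\epsilon^2\ \text{ for free }a.\tag{6}$$

On $\mathcal B$, the map $\mathbf t_S\mapsto\mathbf t_S-\mathbf J^{-1}F_S$ is $\frac12$-Lipschitz. In particular, when the other coordinates are held fixed,
$$\|\mathbf t_S-\mathbf t'_S\|\le2\Lambda\|F_S(\mathbf t_S)-F_S(\mathbf t'_S)\|.\tag{7}$$

Set $t_b=1$ for all forced $b$. The map then moves $\boldsymbol\theta_S$ by at most $\Lambda^2\epsilon$. It therefore has a fixed point $\mathbf t(\epsilon)$ within distance $2\Lambda^2\epsilon$ of $\boldsymbol\theta$, which is less than half the radius of $\mathcal B$. At that point $F_S=0$ and the Jacobian is nonsingular. By (6), it is a regular equilibrium with the prescribed free actions. This holds for every $\epsilon\le\Lambda^{-6}$, so all these trembles are negligible.

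*Approximate solutions.* Let $\pi'$ have gap at most $\epsilon^{d+7}$. We claim that its coordinates are within $\epsilon^3$ of $\mathbf t(\epsilon)$. Suppose not. The gap is convex in sequence form and vanishes at the equilibrium. So some profile with $\|\mathbf t-\mathbf t(\epsilon)\|=\epsilon^3$ also has gap at most $\epsilon^{d+7}$.

That profile lies in $\mathcal B$ and has $P(I)\ge\epsilon^d/(2\kappa)\ge\epsilon^{d+1}$ for all $I$. Moving the excess probability of $a$ to a best action gains $P(I)(\pi(a)-\epsilon)\rho(a)$. Hence $(\pi(a)-\epsilon)\rho(a)\le\epsilon^6$ for all $a$.

By (6), it follows that $|t_b-1|\le\epsilon^4$ for forced $b$ and $\rho(a)\le\epsilon^4$ for free $a$. Thus $\|F_S\|\le\epsilon^4$. Resetting the forced coordinates to $1$ and applying (7) gives
$$\|\mathbf t-\mathbf t(\epsilon)\|\le2\Lambda(1+\Lambda)\epsilon^4<\epsilon^3,$$
a contradiction. So $\pi'$ differs from the equilibrium by at most $N\epsilon^3<\epsilon^2$ on each action. By (6), the threshold $\epsilon+\epsilon^2$ separates the free actions from the forced ones.

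*Quasi-perfection.* We must find fully mixed profiles tending to $\pi_0$ against which each player's part of $\pi_0$ is an optimal continuation at every information set. Define $F'_a$ like $F_a$, except that after the action the mover continues with $\pi(\mathbf t,0)$, while the opponent plays $\pi(\mathbf t,\epsilon)$ throughout. Beliefs are smooth near the base point by the same argument as for $Q$. So $F'$ is smooth there, and it agrees with $F$ when $\epsilon=0$.

Keep the forced coordinates at $1$. The implicit function theorem gives $\mathbf t'(\epsilon)\to\boldsymbol\theta$ with $F'_S=0$, and forced actions remain strictly worse for small $\epsilon$. The profile $\pi(\mathbf t'(\epsilon),0)$ uses only free actions. By backward induction, every continuation that uses only free actions is therefore optimal against $\pi(\mathbf t'(\epsilon),\epsilon)$. This includes $\pi_0$. $\square$

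## A.4 Ladders

*Proof of Lemma 16.* Suppose $X$ is a component that does not contain the empty sequence. For each action $a$ of the player, with parent sequence $q$, put $v_a=[qa\in X]-[q\in X]$. Put $v_b=0$ for the opponent's actions. Then $\mathbf v\ne\mathbf 0$. If $v_a\neq0$, then $a$ is free and $\pi(a)<\beta<1/N$, so $a\in S$.

Differentiate in the direction $\mathbf v$ of the coordinates $\xi$. The log-probability of each lead action has derivative at most $N^2\beta$ in absolute value. By telescoping, $Y(z)=\partial_{\mathbf v}\ln P(z)$ is within $N^3\beta$ of $[q(z)\in X]$, where $q(z)$ is the player's sequence at $z$.

Let $b$ be an action of the opponent at $J$. Membership in $X$ has a common value $\chi\in\{0,1\}$ on the nodes of $J$ with conditional probability at least $\beta$. Given $b$, we can have $[q(z)\in X]\ne\chi$ only if another node of $J$ is reached, or if an action with $v_a\ne0$ is played later. Each event has probability at most $N\beta$. Hence $\mathbb E_\pi[\,|Y-\chi|\mid b\,]\le2N^3\beta$, and
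$$|\partial_{\mathbf v}Q(b)|=|\operatorname{Cov}_\pi(\mathbf u,Y\mid b)|\le4\|\mathbf u\|N^3\beta.$$

Let $\hat v_a=\sqrt{P(a)}\,v_a$. Since $v_a\in\{0,\pm1\}$, (2) gives $|(\mathbf H\mathbf v)_b|\le2\|\mathbf u\|\|\hat{\mathbf v}\|_2^2$. By (1), for the opponent's actions $b\in S$,
$$(\hat{\mathbf H}\hat{\mathbf v})_b^2=|\partial_{\mathbf v}F_b|\cdot|(\mathbf H\mathbf v)_b|\le16\|\mathbf u\|^2N^3\beta\,\|\hat{\mathbf v}\|_2^2.$$
The other entries of $\hat{\mathbf H}\hat{\mathbf v}$ vanish. Summing gives $\|\hat{\mathbf H}\hat{\mathbf v}\|_2<m\|\hat{\mathbf v}\|_2$, which contradicts the definition of the margin. $\square$

*Proof of Theorem 9.* Work on the event of Lemma 14. Apply Lemma 16 to $\pi_\epsilon$, with $\epsilon$ so small that $m\ge m_0/2$. Rank one player's sequences by their realization probabilities $x(q)$, breaking ties in a fixed order.

Call the highest-ranked sequence occurring at $J$ the *top* of $J$. The distinct tops, listed by decreasing rank together with their information sets, form a ladder. So there are at most $\ell$ of them. If a node of $J$ with sequence $q$ has conditional probability at least $\beta$, perfect recall gives
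$$p\beta\,x(\text{top})\le x(q)\le x(\text{top}).$$

Reroute each edge of the second kind through the corresponding top. The graph remains connected. A simple path contains at most $2\ell$ rerouted edges. These separate at most $2\ell+1$ simple paths in the sequence tree, each with at most $2d$ edges. Along every edge, $\ln x$ changes by at most $\ln(1/(p\beta))$ modulo $\ln\epsilon$. Hence each $\ln x(q)$ is within $O(d\ell\ln(1/(p\beta)))$ of an integer multiple of $\ln\epsilon$.

As $\epsilon\downarrow0$, the distance to the nearest such multiple tends to the absolute logarithm of the leading coefficient of $x(q)$. Each $c_z$ is the product of two such coefficients and a chance probability in $[p,1]$. With $Z=\ln(N\kappa)$, Lemma 14 now gives
$$Z=O\Big(d\ell\Big(\ln\frac N{p\sigma\delta}+\ln Z\Big)\Big).$$
Since $d,\ell\le N$, this implies $Z=O(d\ell\ln(N/(p\sigma\delta)))$. Lemma 15 and Observation 4 give the bound on the number of LP calls. $\square$

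*Proof of Corollary 10.* Let hands have $r$ cards. Consider the entries of a ladder whose information sets lie at one decision point of the betting tree. If the other player has not yet moved, there is at most one such entry.

Otherwise, the entries give hands $A_i,B_i$ with $A_i\cap B_i=\emptyset$ and $A_i\cap B_j\ne\emptyset$ for $i<j$. By the theorem of Frankl [1982], such a system of $r$-element sets has at most $\binom{2r}{r}$ pairs. So $d$ and $\ell$ are bounded independently of the deck. Since $p\ge1/N$, Theorem 9 and Lemma 15 give the claim. $\square$

# B Hard game instances

This appendix proves Theorem 17. Throughout, $n$ is large.

**Ladder game.** This is a game version of a geometric chain, the kind of structure that defeats zero-preserving noise in linear programming [Dunagan *et al.*, 2003].

Chance picks $k\in\{1,\dots,n\}$ and a side, *new* or *old*, uniformly. Player 1 chooses In or Out, at information set $I_k$ on the new side and at $I_{k-1}$ on the old side. In outcome $(1,\text{old})$, In is automatic. Out has mean payoff $0$. After In, Player 2 learns only $k$ and chooses a sign $s=\pm1$. The mean payoff is $s$ on the new side and $-s/4$ on the old side.

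For $\sigma=1/\ln n$, all noise terms are at most $1/20$ in absolute value with probability $1-o(1)$. Let $x_k$ be the probability of In at $I_k$, with $x_0=1$. Let $y_k$ be the mean of Player 2's sign, with $y_{n+1}=0$. The indifference conditions are
$$\alpha_kx_k=\alpha'_kx_{k-1},\qquad\alpha_ky_k-\alpha'_{k+1}y_{k+1}=e_k,$$
where $|\alpha_k-1|\le1/20$, $|\alpha'_k-1/4|\le1/20$ and $|e_k|\le1/5$.

Their unique solution has $1/6<x_k/x_{k-1}<1/2$ and, by backward induction, $|y_k|\le1/2$. It is a fully mixed equilibrium. So all actions are free for small trembles, and $\ln\kappa=O(n)$. Any equilibrium in which all actions are free must solve the same equations, and hence needs $\epsilon<x_n<2^{-n}$. This proves part (a). $\square$

**Folding game.** This game iterates a tent map, in the spirit of Klee and Minty [1972], with one iteration for each additional mistake.

Player 1 has information sets $I_0,\dots,I_n$, each with actions $x=\pm1$. Chance picks uniformly among $2n+1$ outcomes: *start*, and $(k,\text{new})$ and $(k,\text{old})$ for $1\le k\le n$. In outcome *start*, Player 1 moves at $I_0$ and receives mean payoff $x$.

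In the other outcomes, Player 2 learns only $k$ and faces $k$ consecutive choices between Stop and Go. Stopping at the $j$-th choice has mean payoff $-1+j/(2n)$. After $k$ choices of Go, Player 2 chooses among $0$, $+$ and $-$. Player 1 then moves at $I_k$ on the new side and at $I_{k-1}$ on the old side. With $\lambda_1=1$ and $\lambda_k=3$ for $k\ge2$, the mean payoffs are:

| Side | Action $0$ | Action $\pm$ |
|---|---|---|
| new | $x/8$ | $(1-x)/8$ |
| old | $0$ | $\pm\lambda_kx/8$ |

For $\sigma=n^{-2}$, all noise terms are $o(1/n)$ with probability $1-o(1)$. Then every Go is strictly worse than Stop, so it is forced. We construct an equilibrium for every $\epsilon\le1/(2N)$. Let $x_k$ be the mean of Player 1's action at $I_k$. At $I_0$ the old side has conditional probability at most $\epsilon$, so action $+1$ is strictly better and $x_0=1-2\epsilon$.

At Player 2's last choice in block $k$, the equation $Q(0)=\min\{Q(+),Q(-)\}$ is equivalent to $x_k=f_k(x_{k-1})$. Here $f_k$ is the minimum of two affine functions that do not depend on $\epsilon$. Their coefficients are within $o(1)$ of those of $(1\pm\lambda_kx)/2$. Thus $f_1$ maps $[-1,1]$ into $[-3/4,3/4]$, and every later $f_k$ maps $[-3/4,3/4]$ into itself. Define $x_1,\dots,x_n$ by this recursion.

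Player 2 plays $0$ with probability $y_k$, the worse sign with probability $\epsilon$, and the better sign otherwise. At $I_k$, the old side has conditional probability at most $\epsilon$. Player 1's advantage from action $+1$ is therefore $(2y_k-1)/4+o(1)$. We can choose $y_n,\dots,y_1\in[1/3,2/3]$ in turn so that these advantages vanish.

The resulting profile is an equilibrium. Every play contains at most two actions of probability bounded away from both $0$ and $1$. All its other actions have probability $\epsilon$ or $1-\epsilon$. Hence $\kappa=O(n)$.

Suppose $\epsilon_0$ is negligible. The free actions record which affine piece of each $f_k$ is used, so the same pieces are used on all of $(0,\epsilon_0]$. On this interval $x_n$ is affine in $\epsilon$, with slope at least $2\cdot\frac13\cdot(4/3)^{n-1}$ in absolute value. Since $|x_n|\le3/4$, we obtain $\epsilon_0\le3(3/4)^n$. This proves part (b). $\square$
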